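\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{t}{lop}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\divmax}{\Delta_{\max}}
\newcommand{\divkl}{\Delta_{\mathrm{KL}}}
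\newcommand{\safe}{\mathsf{safe}}
\newcommand{\CPdelta}{\textsf{CP-}\ensuremath{\Delta}}
\newcommand{\CPtrim}{\textsf{CP-trim}}
\newcommand{\esafe}{\textsf{envelope-safe}}
\newcommand{\ssafe}{\textsf{sharded-safe}}

\title{On Optimal Copyright Protection for Every Prompt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\emph{``[N]o plagiarist can excuse the wrong by showing how much of his work he did not pirate.''} --- U.S. 2nd Circuit Opinion, Sheldon v.\ Metro-Goldwyn Pictures Corp., 1936.
\end{quote}

\begin{abstract}
Vyas, Kakade and Barak showed how to turn any learning algorithm into one whose model is \emph{near access-free (NAF)}: for each protected work, its output is within $k$ bits of a model trained without that work. Their $k$ depends on the prompt and is unbounded when models trained on different shards of the data disagree.
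We give a black-box reduction whose guarantee holds uniformly over datasets and prompts. Suppose there are $n$ shards and each work appears in at most $m\le n/6$ of them. We obtain $k=O(\tau m/n)$ in max-divergence and $k=O(h\,m^2/n^2)$ in KL divergence, where $\tau\le1$ and $h\le 1$ are the average total variation and squared Hellinger distances between the shard models. There is no failure probability and no dependence on the size of the output space. The error of our model can be brought within any factor $1+\xi$ of the average error of the shard models.
Both rates are optimal. We also determine the worst-case data overhead of $k$-NAF learning: it is $\Theta(m\max\{1,1/k\})$ for max-divergence and $\Theta(m\max\{1,1/\sqrt k\})$ for KL divergence. The quadratic rate holds at every finite R\'enyi order, which gives protection against a number of adaptive prompts quadratic in $n/m$.
\end{abstract}

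\section{Introduction}\label{sec:intro}

A generative model trained on copyrighted material may reproduce some of it, and the user who receives the output usually cannot tell. Vyas, Kakade and Barak~\cite{VKB} proposed to control this risk by comparison with a \emph{safe} model that never saw the work in question. If the two output distributions are within $k$ bits of each other, the deployed model is called $k$-near access-free.

Their main theorem shows that this can be arranged for any learning algorithm. Split the data into two shards, train models $q_1,q_2$, and sample in proportion to $\min\{q_1,q_2\}$ or $\sqrt{q_1q_2}$. If each work lies in only one shard, this algorithm, called \CPdelta, achieves on prompt $x$
\begin{equation}\label{eq:vkb}
k_x\le-\log\bigl(1-\TV(q_1(\cdot|x),q_2(\cdot|x))\bigr)
\quad\text{or}\quad
k_x\le-2\log\bigl(1-\Hel^2(q_1(\cdot|x),q_2(\cdot|x))\bigr)
\end{equation}
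in max-divergence and KL divergence respectively \cite[Theorem 3.1]{VKB}.

These bounds blow up on a prompt for which one model has memorized the answer, which is when protection is needed. Cohen~\cite{Cohen} showed that \CPdelta\ can then output a training example with probability one. Even on benign prompts, \CPdelta\ has no parameter that lowers $k_x$, so a user who asks many questions soon exhausts the guarantee. Later methods obtain bounds valid for all prompts in three ways. Some stay close to a fixed clean model~\cite{He,Vijay}, which limits what can be learned from the data. Others abstain and leave the abstention outside the guarantee~\cite{KKZ}. Still others use differential privacy~\cite{DF,EHLM,HotPATE}, and pay with either an additive failure probability or a dependence on the number of possible outputs.

\paragraph{Our contributions.}
We give a reduction, \CPtrim, that avoids all three costs. It trains models on $n$ shards and takes a smoothly trimmed mean of the $n$ probabilities assigned to each output. Suppose each work appears in at most $m$ shards. Let $\tau_x,h_x\in[0,1]$ be the averages of $\TV$ and $\Hel^2$ over pairs of shard models on prompt $x$. For any $\xi\in(0,1]$ and $n\ge6m/\xi$, Theorem~\ref{thm:main} replaces \eqref{eq:vkb} by
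\begin{equation}\label{eq:ours}
k_x\le\log\Bigl(1+54\,\frac{m}{\xi n}\,\tau_x\Bigr)
\quad\text{and}\quad
k_x\le\Bigl(160\,\frac{m}{\xi n}\Bigr)^2h_x .
\end{equation}
One model satisfies both bounds, and it has the following properties.
\begin{itemize}
\item \emph{Protection on every prompt.} The bounds tend to zero with $m/n$, however much the shard models disagree. For $m=1$, three shards already give $k\le2$ on all prompts (Example~\ref{ex:median}).
\item \emph{Almost no loss in aggregation.} The total variation error of the model, with respect to any target distribution, is at most $1+\xi$ times the average error of the shard models (Lemma~\ref{lem:degradation}).
\item \emph{Protection against many prompts.} If an adaptive user copies a work with probability $2^{-s}$ using the safe model, then they copy it with probability at most $2^{-s/4}$ using ours. This holds for up to $\Theta(s\,\xi^2n^2/m^2)$ prompts (Corollary~\ref{cor:many}).
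\item \emph{Optimality.} Up to the constant $54$, the first bound in \eqref{eq:ours} is tight jointly in $m$, $n$, $\xi$ and the level of disagreement. The second is tight up to a constant for each fixed $\xi$ (Theorem~\ref{thm:lower}). For fixed $\xi$, the data overhead is optimal among all learning algorithms, whether or not they use shards (Theorem~\ref{thm:data}).
\end{itemize}

We use smaller shards than~\cite{VKB} and a different safe function, so \eqref{eq:ours} is not a sharper analysis of \CPdelta. Both changes are necessary. For the safe function of~\cite{VKB} the first bound in \eqref{eq:vkb} is exact, and with two shards no safe function admits a bound of the form $\log(1+c\,\tau_x)$ for an accurate model.

\paragraph{Organization.}
Section~\ref{sec:def} recalls the definition and discusses the choice of safe function. Section~\ref{sec:alg} gives the algorithm and its guarantees, and Section~\ref{sec:lower} gives the lower bounds. Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and open questions. Proofs omitted from the main text appear in full in the appendices.

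\paragraph{Note / Disclaimer.}
Our results are mathematical statements about NAF. Whether NAF is the right legal standard is disputed~\cite{EHLM,Cohen}, and we take no position on it. As in~\cite{VKB}, we need a bound on how often a work is duplicated in the data. We report no experiments and have not optimized constants.

\section{Near Access-Freeness with Many Shards}\label{sec:def}

A learning algorithm $\cA$ maps a dataset $\cD$ to a model $q(y|x)$. Prompts $x$ lie in a set $\cX$, and outputs $y$ lie in a finite or countable set $\cY$. If $\cA$ is randomized, we fix its seeds independently of the data. Let $\cC$ be the set of protected works. We split $\cD$ by position into shards $\cD_1,\dots,\cD_n$ and set $q_i=\cA(\cD_i)$. For $C\in\cC$, let $S_C\subseteq[n]$ index the shards containing a datapoint that accesses $C$. Throughout, $1\le m\le n$ and
\[
|S_C|\le m\ \text{ for all }C\in\cC,\qquad \theta:=m/n .
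\]
We also fix an arbitrary \emph{default model} $q_0$ with no access to any $C\in\cC$. It may be $\cA(\emptyset)$, a public-domain model, or a fixed refusal message. Nothing is assumed about its quality.

\subsection{$k$-Near Access-Freeness}

Logarithms are in base $2$. For $1<\alpha<\infty$, the R\'enyi divergence is
\[
\Delta_\alpha(p\|q)=\frac1{\alpha-1}\log\E_{y\sim p}\bigl(p(y)/q(y)\bigr)^{\alpha-1}.
\]
We put $\Delta_1(p\|q)=\divkl(p\|q)=\E_{y\sim p}\log\frac{p(y)}{q(y)}$ and $\divmax(p\|q)=\sup_{y:p(y)>0}\log\frac{p(y)}{q(y)}$.

\begin{definition}[\cite{VKB}]
Let $\safe$ assign to each $C\in\cC$ a model $\safe_C$ trained without access to $C$. A model $p$ is \emph{$k_x$-NAF} on $x$, with respect to $\safe$ and a divergence $\Delta$, if $\Delta(p(\cdot|x)\,\|\,\safe_C(\cdot|x))\le k_x$ for all $C\in\cC$. It is \emph{$k$-NAF} if one can take $k_x\le k$ for all $x$.
\end{definition}

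Write $\TV(p,q)=\sum_y(p(y)-q(y))_+$ and $\Hel^2(p,q)=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$, where $z_+=\max\{z,0\}$. We use the standard inequalities $\Hel^2\le\TV\le\sqrt{2\Hel^2}$ and $2\Hel^2\le\divkl$. The disagreement between the shard models is measured by
\[
\tau_x=\frac1{n^2}\sum_{i,j=1}^n\TV\bigl(q_i(\cdot|x),q_j(\cdot|x)\bigr),\qquad
h_x=\frac1{n^2}\sum_{i,j=1}^n\Hel^2\bigl(q_i(\cdot|x),q_j(\cdot|x)\bigr).
\]
Then $h_x\le\tau_x\le1$, and $\tau_x^2\le2h_x$ by Jensen's inequality. All our constructions act on each prompt separately, so we usually drop $x$ from the notation.

\subsection{Further Discussion of the Safe Function}

\paragraph{Why the safe function must change.}
The function \ssafe\ of~\cite{VKB} returns whichever of $q_1,q_2$ did not see $C$. If both shards contain protected works, NAF under $\divmax$ says that $p\le2^k\min\{q_1,q_2\}$. Summing over $y$ gives $k\ge-\log(1-\TV(q_1,q_2))$. So no choice of $p$ improves the first bound in \eqref{eq:vkb} for that function.

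\paragraph{What we require of it.}
Our $\safe_C$ is computed by a fixed rule from $q_0$ and the models $(q_i)_{i\notin S_C}$. Like \ssafe, it uses $C$ only to decide which shards to ignore. It also inherits the safety of ordinary models: an event that is very unlikely under $q_0$ and the unaffected $q_i$ is very unlikely under $\safe_C$. See \eqref{eq:dominated}.

\paragraph{Comparison with differential privacy.}
One could ask for more, namely that changing any $m$ shard models changes each output probability by a factor of at most $2^k$. This has an unavoidable cost in $|\cY|$, by the usual packing argument. Suppose the rule outputs $y$ whenever all shard models are the point mass $\delta_y$. Any fixed input is $\lceil n/m\rceil$ changes away from each of these inputs, so its output gives every $y$ probability at least $2^{-k\lceil n/m\rceil}$. Hence $k\ge\log|\cY|/\lceil n/m\rceil$. The argument does not apply to NAF, whose comparisons are one-sided and cannot be chained in this way.

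\section{Algorithms for Protection on Every Prompt}\label{sec:alg}

A work can raise the probability of an output in at most $m$ of the shard models, so we discard the largest few probabilities. We discard the smallest few as well, so that those models cannot veto an output on which the others agree. The safe model cannot see the affected models. It therefore gives each output the largest weight that they could have produced. The analysis shows that this overestimate is small, even after summing over all of $\cY$.

\subsection{The \CPtrim\ Algorithm}

Fix a trimming level $\eta\in(0,1/2)$ and let
\[
\kappa=\frac{1-\eta}{(1-2\eta)^2},\qquad
f(u)=\begin{cases}0&u\le\eta,\\ \kappa\,(u-\eta)^2/u&\eta\le u\le1-\eta,\\ 1&u\ge1-\eta.\end{cases}
\]
The function $f$ is continuous. On $(\eta,1-\eta)$ we have $f'(u)=\kappa(1-\eta^2/u^2)$ and $(\sqrt f)'(u)=\sqrt\kappa\,(u+\eta)/(2u^{3/2})$. Hence $f$ is nondecreasing, and
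\begin{equation}\label{eq:f}
f\text{ is $\kappa$-Lipschitz},\qquad \sqrt f\text{ is $\sqrt{\kappa/\eta}$-Lipschitz},\qquad f(1/2)=\frac{1-\eta}2\ge\frac14 .
\end{equation}
The middle property fails for the ordinary trimmed mean. It is the source of the quadratic rate.

For $v\in[0,1]^n$ with sorted entries $v_{(1)}\ge\dots\ge v_{(n)}$, define
\begin{equation}\label{eq:L}
L(v)=\sum_{j=1}^n\Bigl(f\bigl(\tfrac jn\bigr)-f\bigl(\tfrac{j-1}n\bigr)\Bigr)v_{(j)}
=\int_0^\infty f\Bigl(\frac{\#\{i:v_i>t\}}n\Bigr)\,dt .
\end{equation}
The two expressions agree because $v_{(j)}>t$ exactly when at least $j$ entries exceed $t$. The second shows that $L$ is nondecreasing in each coordinate. The weights in the first lie in $[0,\kappa/n]$ and sum to one, so every nonnegative convex function $\Phi$ satisfies
\begin{equation}\label{eq:convex}
\Phi(L(v))\le\frac\kappa n\sum_{i=1}^n\Phi(v_i).
\end{equation}
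Finally, let $\varphi(z)=(1-z)_+$. Algorithm~\ref{alg:trim} defines our model and Algorithm~\ref{alg:safe} defines the safe function. The latter is needed only for the guarantee. In particular, \CPtrim\ does not need to know $\cC$ or the sets $S_C$.

\begin{algorithm}
\caption{\CPtrim}\label{alg:trim}
\textbf{Input:} a dataset $\cD$, a number of shards $n$, a trimming level $\eta$, a default model $q_0$.\\
\textbf{Learning:} set $q_i=\cA(\cD_i)$ for $i=1,\dots,n$.\\
\textbf{Return:} the model $p$ given on each prompt by
\[
w(y)=L\bigl(q_1(y),\dots,q_n(y)\bigr),\qquad Z=\sum_yw(y),\qquad
p(y)=\frac{w(y)+\varphi(Z)^2q_0(y)}{Z+\varphi(Z)^2}.
\]
\end{algorithm}

\begin{algorithm}
\caption{\esafe}\label{alg:safe}
\textbf{Input:} $n$, $\eta$, $q_0$, and the models $q_i$ with $i\notin S_C$.\\
\textbf{Envelopes:} compute $w^+(y)$ like $w(y)$, with $1$ in place of $q_i(y)$ for each $i\in S_C$. Compute $w^-(y)$ with $0$ in those places. Let $Z^\pm=\sum_yw^\pm(y)$.\\
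\textbf{Return:}
\[
\safe_C(y)=\frac{w^+(y)+\varphi(Z^-)^2q_0(y)}{Z^++\varphi(Z^-)^2}.
\]
\end{algorithm}

Suppose $\theta\le\eta$. Then $f(u+\theta)\le\kappa u$ for $u\ge0$, so \eqref{eq:L} gives
\[
w^-\le w\le w^+\le\frac\kappa n\sum_{i\notin S_C}q_i,\qquad Z^-\le Z\le Z^+\le\kappa .
\]
Both denominators are at least $Z+(1-Z)_+^2\ge3/4$. Thus the two models are well defined, and every event $\cE$ satisfies
\begin{equation}\label{eq:dominated}
\max\{p(\cE),\safe_C(\cE)\}\le\frac43\Bigl(\frac\kappa n\sum_{i\notin S_C}q_i(\cE)+q_0(\cE)\Bigr).
\end{equation}
Our main result says that $p$ and $\safe_C$ are moreover close to each other.

\begin{theorem}[\CPtrim]\label{thm:main}
Let $m/n\le\eta<1/2$ and put
\[
\gamma=\frac{m}{n}\cdot\frac1{\eta(1-2\eta)^2}.
\]
For every learning algorithm, dataset and prompt $x$, the model returned by \CPtrim\ is $k_x$-NAF with respect to \esafe\ and $\Delta$, where
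\[
k_x\le\begin{cases}
\log(1+4\gamma\tau_x)&\text{if }\Delta=\divmax,\\
140\,\gamma^2h_x&\text{if }\Delta=\divkl,\\
70(\alpha+1)\,\gamma^2h_x&\text{if }\Delta=\Delta_\alpha,\ 1<\alpha<\infty.
\end{cases}
\]
\end{theorem}

The theorem applies as soon as $n\ge2m+1$. For $\xi\in(0,1]$, the choice $\eta=\xi/6$ gives
\begin{equation}\label{eq:params}
\kappa\le1+\xi,\qquad\gamma\le13.5\,\theta/\xi,
\end{equation}
and \eqref{eq:ours} follows. For $m=\xi=1$ and $n\ge100$, both bounds in \eqref{eq:ours} lie below those in \eqref{eq:vkb} at every positive value of the disagreement. The uniformity over prompts is already visible with three shards.

\begin{example}\label{ex:median}
Let $n=3$, $m=1$ and $\eta=1/3$, so that $L$ is the median. Suppose $C$ lies in the first shard, and let $t=\TV(q_2,q_3)$. Then $w^+=\max\{q_2,q_3\}$, $w^-=\min\{q_2,q_3\}$ and $Z^\pm=1\pm t$. The numerator of $p$ is at most that of $\safe_C$. Comparing denominators gives
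\[
\divmax(p\|\safe_C)\le\log\frac{1+t+t^2}{\max\{3/4,\,1-t\}}\le2 .
\]
Now take a prompt as in Cohen's attack~\cite{Cohen}: $q_1=\delta_C$, while $q_0,q_2,q_3$ each give $C$ probability $2^{-s}$. Applied to $q_1,q_2$, both versions of \CPdelta\ output $C$ with probability $1$. In contrast, $p(C)\le\frac43(2^{-s}+2^{-s})<2^{2-s}$.
\end{example}

\paragraph{Proof of Theorem~\ref{thm:main}.}
The proof uses only the following properties of $\varphi$:
\begin{equation}\label{eq:phi}
\varphi:[0,\kappa]\to[0,1]\text{ is nonincreasing and $1$-Lipschitz, and }\varphi(z)\ge(1-z)_+ .
\end{equation}
Fix $x$ and $C$. Let $\psi=\varphi(Z)^2$ and $\psi^+=\varphi(Z^-)^2$. Let $W=w+\psi q_0$ and $W^+=w^++\psi^+q_0$, with total masses $M$ and $M^+$. Then
\[
p=W/M,\qquad\safe_C=W^+/M^+,\qquad W\le W^+,\qquad M\ge3/4 .
\]
We first reduce each divergence to a measure of the gap between $W$ and $W^+$. For $\divmax$ we have directly
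\begin{equation}\label{eq:maxred}
\frac{p(y)}{\safe_C(y)}\le\frac{M^+}M\le1+\frac43(M^+-M).
\end{equation}
For the other divergences, put $d(y)=1-W(y)/W^+(y)\in[0,1]$ on the support of $W^+$, and let
\[
J=\sum_yW^+(y)\,d(y)^2=\sum_y\frac{(W^+(y)-W(y))^2}{W^+(y)} .
\]
Here and below $0/0=0$. Since $M^+-M=\sum W^+d$ and $M\,\E_pd=\sum W^+d(1-d)$, the first-order terms cancel:
\[
\frac{M^+-M}M-\E_pd=\frac JM .
\]
Also $\E_pd^2\le J/M$. For $\lambda=\alpha-1>0$ we have $(1-d)^\lambda\le e^{-\lambda d}\le1-\lambda d+\lambda^2d^2/2$. Using $\ln z\le z-1$ twice,
\begin{align*}
\ln\E_p\Bigl(\frac p{\safe_C}\Bigr)^\lambda
&=\lambda\ln\frac{M^+}M+\ln\E_p(1-d)^\lambda\\
&\le\lambda\Bigl(\frac{M^+-M}M-\E_pd\Bigr)+\frac{\lambda^2}2\E_pd^2
\le\lambda\cdot\frac{\alpha+1}2\cdot\frac JM .
\end{align*}
In the same way, $\E_p\ln(p/\safe_C)=\ln(M^+/M)+\E_p\ln(1-d)\le J/M$. So for all $\alpha\in[1,\infty)$,
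\begin{equation}\label{eq:renyired}
\Delta_\alpha(p\|\safe_C)\le\frac{2(\alpha+1)}{3\ln2}\,J .
\end{equation}
The two gaps are controlled by the next lemma, which is proved in Appendix~\ref{app:gap}.

\begin{lemma}[Envelope gap]\label{lem:gap}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] $Z^+-Z\le\gamma\tau$ and $Z-Z^-\le\gamma\tau$.
\item[(b)] $\sum_y(w^+(y)-w(y))^2/w^+(y)\le64\gamma^2h$.
\end{enumerate}
\end{lemma}

By (a) and \eqref{eq:phi}, $0\le\varphi(Z^-)-\varphi(Z)\le\gamma\tau$. Therefore $\psi^+-\psi\le2\gamma\tau\sqrt{\psi^+}\le2\gamma\tau$ and $M^+-M\le3\gamma\tau$. With \eqref{eq:maxred}, this proves the bound for $\divmax$.

Next apply $(a+b)^2/(A+B)\le a^2/A+b^2/B$ to each term of $J$. By (b) and $\tau^2\le2h$,
\[
J\le\sum_y\frac{(w^+(y)-w(y))^2}{w^+(y)}+\frac{(\psi^+-\psi)^2}{\psi^+}\le64\gamma^2h+4\gamma^2\tau^2\le72\gamma^2h .
\]
Since $48/\ln2<70$, the remaining bounds follow from \eqref{eq:renyired}. \qed

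\paragraph{Bounded degradation.}
A model that ignores its data is trivially NAF, so the theorem needs a matching statement about quality. The following lemma holds for all targets at once.

\begin{lemma}[Bounded degradation]\label{lem:degradation}
Let $p$ be returned by \CPtrim. For every prompt and every distribution $q^*$ on $\cY$,
\[
\TV(p,q^*)\le\frac\kappa n\sum_{i=1}^n\TV(q_i,q^*),\qquad
\Hel^2(p,q^*)\le\frac{4\kappa^2}n\sum_{i=1}^n\Hel^2(q_i,q^*).
\]
The weight of $q_0$ in $p$ is at most $\frac43\bigl(\frac\kappa n\sum_i\TV(q_i,q^*)\bigr)^2$.
\end{lemma}

By comparison, the minimum of $m+1$ models used in \cite[Section 3.3]{VKB} can multiply the error by $m+1$. This happens when the models miss disjoint parts of $q^*$. Combining the lemma with the theorem gives a reduction for any prescribed $k$.

\begin{corollary}[Data overhead]\label{cor:data}
Suppose that $\cA$, given $N_0$ i.i.d.\ samples, has expected error $\E\,\TV(q(\cdot|x),q^*(\cdot|x))\le\eps$ on a random test prompt $x$. Let $k>0$ and $\xi\in(0,1]$, and put
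\[
n=\Bigl\lceil\frac m\xi\max\Bigl\{6,\frac{78}k\Bigr\}\Bigr\rceil\ \text{ for }\divmax,\qquad
n=\Bigl\lceil\frac m\xi\max\Bigl\{6,\frac{160}{\sqrt k}\Bigr\}\Bigr\rceil\ \text{ for }\divkl .
\]
Then \CPtrim\ with $\eta=\xi/6$ is $k$-NAF on every dataset in which each work is accessed by at most $m$ datapoints. Given $nN_0$ i.i.d.\ samples, its expected error is at most $(1+\xi)\eps$.
\end{corollary}
\begin{proof}
The first claim is \eqref{eq:ours} with $\tau_x,h_x\le1$ and $54/\ln2<78$. For the second, take expectations in Lemma~\ref{lem:degradation} and use \eqref{eq:params}.
\end{proof}

\subsection{A Black-Box Oracle Algorithm}

When $\cY$ is a vocabulary of tokens, $Z$ can be computed directly. For larger $\cY$ we use the oracles of~\cite{VKB}, which sample from a model or evaluate the probability of a given output. A sampler that is only close to $p$ in total variation could lose the bound on $\divmax$. We instead change $\varphi$ slightly and sample the resulting model exactly.

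Let $\bar q=\frac1n\sum_{i=1}^nq_i$. A \emph{trial} draws $y\sim\bar q$ and accepts it with probability $w(y)/(\kappa\bar q(y))$, which is at most $1$ by \eqref{eq:convex}. It costs one sample and $n$ evaluations. For an integer $R\ge1$, an \emph{$R$-coin} runs $R$ trials, counts the number $X$ accepted, and shows heads with probability $(1-\kappa X/R)_+$. Overall it shows heads with probability $\varphi_R(Z)$, where
\[
\varphi_R(z)=\E\,(1-\kappa X/R)_+,\qquad X\sim\mathrm{Bin}(R,z/\kappa).
\]

\begin{algorithm}
\caption{\CPtrim\ with oracle access}\label{alg:oracle}
\textbf{Repeat} until an output is returned:
\begin{itemize}
\item With probability $\kappa/(\kappa+1)$, run a trial and return its sample if it is accepted.
\item Otherwise, toss two independent $R$-coins and return a sample from $q_0$ if both show heads.
\end{itemize}
\end{algorithm}

\begin{theorem}[Guarantees with oracle access]\label{thm:oracle}
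Let $m/n\le\eta<1/2$, and let $p_R$ be the output distribution of Algorithm~\ref{alg:oracle}.
\begin{itemize}
\item (Near access-freeness) For every $R\ge1$, all bounds of Theorem~\ref{thm:main} hold for $p_R$, with $\varphi_R$ in place of $\varphi$ in \esafe.
\item (Degradation) If $\eps=\frac1n\sum_i\TV(q_i,q^*)$, then $\TV(p_R,q^*)\le\kappa\eps+\kappa^2(\eps/\sqrt R+1/R)$.
\item (Oracle complexity) On every prompt, the expected number of trials is at most $\frac43(\kappa+2R)$.
\end{itemize}
\end{theorem}

The running time is thus bounded independently of the overlap between the models. That of the rejection sampler \textsf{CP-k} of~\cite{VKB} is unbounded as the overlap tends to zero.

\subsection{Handling Many Adaptive Prompts}

A \emph{user} is any randomized procedure that issues $T$ prompts, each depending on the earlier responses, and then produces a work. Responses are sampled with fresh randomness. The user may have arbitrary side information, including information about $\cD$.

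\begin{corollary}\label{cor:many}
In the setting of Theorem~\ref{thm:main}, suppose $h_x\le\bar h$ on all prompts the user can issue; one may always take $\bar h=1$. Let $B=140\gamma^2\bar hT$. Suppose an event $\cE$ has probability at most $2^{-s}$ when the user interacts with $\safe_C$, where $s>B>0$. Then, when the user interacts with $p$,
\[
\Pr[\cE]\le2^{-(\sqrt s-\sqrt B)^2}.
\]
In particular, $\Pr[\cE]\le2^{-s/4}$ whenever $T\le s/(560\gamma^2\bar h)$.
\end{corollary}

Here $\cE$ may be the event that the user's final work is substantially similar to $C$. The bound has no additive term, so exponentially small probabilities stay exponentially small. It also needs no concentration hypothesis of the kind used for KL divergence in \cite[Lemma 2.3]{VKB}. The corollary covers token-by-token generation too, with prefixes as prompts and $T$ counting tokens.

\section{Lower Bounds}\label{sec:lower}

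We first show that no other way of combining shard models does better, and then that avoiding shards does not save data. Both results allow the safe function to be chosen freely. The proofs are in Appendix~\ref{app:lower}.

\subsection{Lower Bounds for Aggregation}

An \emph{aggregator} $F$ maps a tuple $\mathbf q=(q_1,\dots,q_n)$ of distributions on $\cY$ to a distribution. A \emph{safe rule} $G$ maps a set $S\subseteq[n]$ and the tuple $\mathbf q_{-S}=(q_i)_{i\notin S}$ to a distribution. For $\sigma\in(0,1]$, let $k_{\max}(\sigma)$ be the supremum of $\divmax(F(\mathbf q)\,\|\,G(S,\mathbf q_{-S}))$ over all $|S|\le m$ and all tuples with pairwise total variation distances at most $\sigma$. Define $k_{\mathrm{KL}}(\sigma)$ likewise. These tuples have $h\le\tau\le\sigma$.

Call $F$ \emph{unanimous} if $F(q,\dots,q)=q$ for all $q$. Call it \emph{$(1+\xi)$-accurate} if $\TV(F(\mathbf q),q^*)\le\frac{1+\xi}n\sum_i\TV(q_i,q^*)$ for all $\mathbf q$ and $q^*$. Accuracy implies unanimity. For $6\theta\le\xi\le1$, \CPtrim\ is $(1+\xi)$-accurate and has
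\[
k_{\max}(\sigma)\le\log(1+54\sigma\theta/\xi),\qquad k_{\mathrm{KL}}(\sigma)\le\sigma(160\theta/\xi)^2 .
\]

\begin{theorem}\label{thm:lower}
Let $F$ be any aggregator and $G$ any safe rule, and let $|\cY|\ge3$.
\begin{enumerate}
\item[(i)] If $F$ is unanimous, then $k_{\max}(\sigma)\ge\log(1+\sigma\theta/2)$ and $k_{\mathrm{KL}}(\sigma)\ge\sigma\theta^2/8$.
\item[(ii)] Let $\cY$ be infinite and $F$ be $(1+\xi)$-accurate, with $\xi>0$. If $\theta\le\xi$, then $k_{\max}(\sigma)\ge\log\bigl(1+\sigma\theta/(12\xi)\bigr)$. If $\theta>\xi$, then $k_{\max}(\sigma)=\infty$.
\item[(iii)] Let $2\le n\le2m$. If $F$ is unanimous and the divergence is zero on all tuples $(q,\dots,q)$, then $k_{\max}(\sigma)\ge-\log(1-\sigma)$.
\end{enumerate}
\end{theorem}

Part (iii) shows that the condition $n\ge2m+1$ in Theorem~\ref{thm:main} is exact. With fewer shards, the blow-up in \eqref{eq:vkb} returns.

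\subsection{Lower Bounds for All Learning Algorithms}

Consider the following \emph{lookup problem}. Let $\cX=[d]$ and $\cY=[K]$, and let $g:\cX\to\cY$ be unknown. A datapoint is a pair $(x,g(x))$ with $x$ uniform, and the target on a uniform test prompt $x$ is $\delta_{g(x)}$. Memorizing $N_0=3d$ samples gives expected error at most $e^{-3}<0.05$. By Corollary~\ref{cor:data}, a $k$-NAF learner reaches error $0.1$ with $O(dm\max\{1,1/k\})$ samples for $\divmax$, and with $O(dm\max\{1,1/\sqrt k\})$ samples for $\divkl$. Both are tight.

\begin{theorem}\label{thm:data}
Let $k>0$ and $K\ge2^{8k+11}$. Consider a learner on datasets in $(\cX\times\cY)^N$. Suppose that for every dataset, every set $S$ of at most $m$ positions and every prompt, its model is within $\Delta$-divergence $k$ of a safe model determined by $S$ and the datapoints outside $S$. (For a randomized learner, this is required for each seed.) If its expected error on the lookup problem is at most $1/2$ for every $g$, then
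\[
N\ge\frac{dm}{16}\cdot\begin{cases}\max\{1,1/k\}&\text{if }\Delta=\divmax,\\ \max\{1,1/\sqrt k\}&\text{if }\Delta=\divkl.\end{cases}
\]
\end{theorem}

\section{Related works}\label{sec:related}

The definition of NAF, the use of shards to achieve it, and the oracle model are due to Vyas, Kakade and Barak~\cite{VKB}. Abad et al.~\cite{Abad} fuse shard models adaptively at each token, and Chen et al.~\cite{Chen} study randomization as a way of reducing $k$. Anchored decoding~\cite{He} and selection among draws from a clean model~\cite{Vijay} enforce a budget on every prompt relative to a fixed anchor. Their guarantee does not depend on duplication, but it keeps the output near the anchor even when all of the data supports something else. Li et al.~\cite{VA3} and Cohen~\cite{Cohen} attack NAF models with repeated or data-dependent prompts. Corollary~\ref{cor:many} follows Cohen's idea of comparing a user's real interaction with one in a clean room. He derives such a guarantee from differentially private training, while ours is black-box and covers a bounded number of prompts.

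The closest algorithm to ours is the consensus sampling of Kalai, Kalai and Zamir~\cite{KKZ}. They study the pointwise median and the mean of the $s$ smallest probabilities, and sample the latter by rejection from the mixture, as our trials do. After $R$ rounds, any set of non-abstaining outputs has at most $R$ times its average probability under the $s$ safest models, and they prove that the tradeoff with abstention is optimal. Abstention is regarded as safe there, although an adaptive user can learn from it. Once it is counted as an output, their rule with $s=n-1$ has $k_{\max}(1)\ge1$ for $m=1$, for every $n$ and every safe rule. Indeed, let $n-1$ models be distinct point masses. The last model can force abstention, or give any one of those points probability at least $1/(n-1)$, and these probabilities sum to $2$.

Sharding followed by aggregation is standard in differential privacy~\cite{NRS,PATE}, where agreement between the models is known to reduce the privacy cost. Dwork and Feldman~\cite{DF} study the data overhead of private prediction, and Theorem~\ref{thm:data} adapts their style of lower bound. Elkin-Koren et al.~\cite{EHLM} prove an $(\eps,\delta)$-private counterpart of the theorem of~\cite{VKB}, in which a disagreement $a$ between two runs becomes an error of about $2a/(1+a)$. Hot PATE~\cite{HotPATE} is $(\eps,\delta)$-private with utility independent of the vocabulary, and it states utility in terms of the level counts that appear in \eqref{eq:L}. These guarantees are two-sided, but with $\delta>0$ they imply no finite bound on $\divmax$ or $\divkl$. SubMix~\cite{SubMix} and PMixED~\cite{PMixED} obtain R\'enyi-type guarantees by mixing toward a public model. Bi et al.~\cite{Bi} find the leading constant for purely private sampling, whose cost grows with the domain size.

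Several of our tools are classical. A normalized upper envelope is Shtarkov's construction~\cite{Shtarkov}, and the logarithm of its mass is the maximal leakage of~\cite{IWK}. The low local sensitivity of trimmed means is used for private estimation in~\cite{BS19}. The passage from R\'enyi bounds to Corollary~\ref{cor:many} is the standard one~\cite{BS16,Mironov}. To our knowledge, the new elements are the alphabet-free estimates of Lemma~\ref{lem:gap}, the NAF rates they yield, and the matching lower bounds.

\section{Discussion}\label{sec:discussion}

Any learner can be made $k$-NAF on all prompts, for any $k>0$, with almost no increase in error and with a data overhead that is optimal in the worst case. That overhead is a real cost. On a dataset of fixed size, more shards mean weaker shard models, and each output requires evaluating all of them. When the models have almost no overlap, as is typical for long outputs, \CPtrim\ mostly returns the default model. For text it should therefore be run on tokens, and Lemma~\ref{lem:degradation} is then a per-token statement.

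Two questions remain open. For KL divergence we have determined the dependence on $m$, $n$ and the disagreement, but not the dependence on $\xi$ as $\xi\to0$. Also, Theorem~\ref{thm:data} uses a problem in which each datapoint informs only one prompt. Learners that generalize across prompts may admit a smaller overhead.

\appendix

\section{Proofs for Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\paragraph{A shift estimate.}
Let $\chi:\mathbb R\to\mathbb R$ be $\Lambda$-Lipschitz and constant on each of $(-\infty,\eta]$ and $[1-\eta,\infty)$. For $u\in[0,1]$, $v=\min\{u,1-u\}$ and $|u'-u|\le\theta$, we claim that
\begin{equation}\label{eq:shift}
|\chi(u')-\chi(u)|\le\Lambda\theta\min\{1,v/\eta\}.
\end{equation}
This is clear if $v\ge\eta$. If $v<\eta$, the interval between $u$ and $u'$ meets $(\eta,1-\eta)$ in length at most $(v+\theta-\eta)_+$. This length is at most $\theta v/\eta$, because
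\[
\theta v/\eta-(v+\theta-\eta)=(\eta-v)(\eta-\theta)/\eta\ge0 .
\]

We apply \eqref{eq:shift} to $f$ and to $\sqrt f$, using \eqref{eq:f}. For $f$, note that $\min\{1,v/\eta\}\le\frac{v(1-v)}{\eta(1-\eta)}$ for $v\le1/2$, and that $\gamma=\frac{\kappa\theta}{\eta(1-\eta)}$. For $\sqrt f$, note that $\min\{1,v/\eta\}^2\le u/\eta$ and $\kappa\theta^2/\eta^2\le\gamma^2$. We obtain
\begin{equation}\label{eq:two}
|f(u')-f(u)|\le\gamma\,u(1-u),\qquad\bigl|\sqrt{f(u')}-\sqrt{f(u)}\bigr|\le\gamma\sqrt u .
\end{equation}

\paragraph{Part (a).}
For $t\ge0$, let $u_y(t)=\#\{i\in[n]:q_i(y)>t\}/n$. Let $u_y^\pm(t)$ be the same fractions for the vectors defining $w^\pm(y)$. At most $m$ coordinates change, so
\[
u_y-\theta\le u_y^-\le u_y\le u_y^+\le u_y+\theta .
\]
Below, $i$ and $j$ are independent and uniform in $[n]$. Then $u_y(t)(1-u_y(t))=\Pr[q_j(y)\le t<q_i(y)]$. By \eqref{eq:L} and \eqref{eq:two},
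\[
|w^\pm(y)-w(y)|\le\gamma\int_0^\infty u_y(1-u_y)\,dt=\gamma\,\E\,(q_i(y)-q_j(y))_+ .
\]
Summing over $y$ proves (a).

\paragraph{Part (b).}
Fix $y$ and drop it from the notation. Let $a_i=\sqrt{q_i(y)}$ and
\[
V=\tfrac12\E(a_i-a_j)^2=\E(a_i-a_j)_+^2 .
\]
The sum of $V$ over all $y$ is $h$, so it suffices to show that
\begin{equation}\label{eq:pointwise}
w^+-w\le8\gamma\sqrt{Vw^+}.
\end{equation}
Let $\mu$ be a median of the $a_i$, so that at least half of them are at least $\mu$ and at least half are at most $\mu$. For $t<\mu^2$ we have $u(t)\ge1/2$. Hence $w^+\ge w\ge\mu^2/4$ by \eqref{eq:f}. Write $w^+-w=\int_0^\infty\bigl(f(u^+)-f(u)\bigr)\,dt$ and split the integral at $2\mu^2$.

\emph{Below $2\mu^2$.} The map $a\mapsto\min\{a^2,2\mu^2\}$ is $2\sqrt2\mu$-Lipschitz on $[0,\infty)$, and $\E|a_i-a_j|\le\sqrt{2V}$. The first inequality in \eqref{eq:two} gives
\begin{align*}
\int_0^{2\mu^2}\bigl(f(u^+)-f(u)\bigr)\,dt
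&\le\gamma\int_0^{2\mu^2}u(1-u)\,dt
=\frac\gamma2\,\E\bigl|\min\{a_i^2,2\mu^2\}-\min\{a_j^2,2\mu^2\}\bigr|\\
&\le2\gamma\mu\sqrt V\le4\gamma\sqrt{Vw^+}.
\end{align*}

\emph{Above $2\mu^2$.} The second inequality in \eqref{eq:two} gives $f(u^+)-f(u)\le2\gamma\sqrt{u\,f(u^+)}$. By Cauchy--Schwarz and $\int_0^\infty f(u^+)\,dt=w^+$,
\[
\int_{2\mu^2}^\infty\bigl(f(u^+)-f(u)\bigr)\,dt\le2\gamma\sqrt{w^+}\,\Bigl(\int_{2\mu^2}^\infty u\,dt\Bigr)^{1/2}
=2\gamma\sqrt{w^+}\,\bigl(\E(a_i^2-2\mu^2)_+\bigr)^{1/2}.
\]
The identity $2(a-\mu)^2-(a^2-2\mu^2)=(a-2\mu)^2$ shows that $(a^2-2\mu^2)_+\le2(a-\mu)_+^2$ for $a\ge0$. Also $V\ge\Pr[a_j\le\mu]\cdot\E(a_i-\mu)_+^2\ge\frac12\E(a_i-\mu)_+^2$. Thus $\E(a_i^2-2\mu^2)_+\le4V$, and this part of the integral is also at most $4\gamma\sqrt{Vw^+}$.

Adding the two parts proves \eqref{eq:pointwise}. \qed

\subsection{Proof of Lemma~\ref{lem:degradation}}

Let $\eps=\frac1n\sum_i\TV(q_i,q^*)$ and $\beta=\frac1n\sum_i\Hel^2(q_i,q^*)$, so that $\eps^2\le2\beta$. We use $\psi$, $W$ and $M$ as in the proof of Theorem~\ref{thm:main}. Apply \eqref{eq:convex} to $z\mapsto(z-q^*(y))_+$ and to $z\mapsto(q^*(y)-z)_+$, and sum over $y$:
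\[
\sum_y(w(y)-q^*(y))_+\le\kappa\eps,\qquad\sum_y(q^*(y)-w(y))_+\le\kappa\eps .
\]
If $Z\ge1$, then $p=w/Z\le w$, and the first sum bounds $\TV(p,q^*)$. If $Z<1$, then $M=Z+(1-Z)^2\le1$, so $p\ge w$ and the second sum bounds $\TV(p,q^*)$. The second sum also gives $\varphi(Z)\le\kappa\eps$. Hence the weight $\psi/M$ of $q_0$ is at most $\frac43\kappa^2\eps^2$.

For the Hellinger bound, the function $z\mapsto(\sqrt z-\sqrt{q^*(y)})^2$ is convex, so \eqref{eq:convex} gives $\sum_y(\sqrt w-\sqrt{q^*})^2\le2\kappa\beta$. For $a,b,c\ge0$ we have $(\sqrt{a+b}-c)^2\le(\sqrt a-c)^2+b$. Therefore
\[
\sum_y\bigl(\sqrt{W(y)}-\sqrt{q^*(y)}\bigr)^2\le2\kappa\beta+\psi\le2\kappa\beta+\kappa^2\eps^2\le4\kappa^2\beta .
\]
Let $A=\sum_y\sqrt{p(y)q^*(y)}\in[0,1]$. The left side equals $M-2A\sqrt M+1\ge1-A^2\ge1-A=\Hel^2(p,q^*)$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

A trial draws and accepts $y$ with probability $w(y)/\kappa$. One round of Algorithm~\ref{alg:oracle} therefore returns $y$ with probability $\bigl(w(y)+\varphi_R(Z)^2q_0(y)\bigr)/(\kappa+1)$. So $p_R$ is exactly the model of Algorithm~\ref{alg:trim} with $\varphi_R$ in place of $\varphi$.

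We check \eqref{eq:phi}. Clearly $0\le\varphi_R\le1$, and $\varphi_R(z)\ge(1-z)_+$ by Jensen's inequality. For $z\le z'$, couple the two binomial variables so that $X\le X'$. Then $0\le\varphi_R(z)-\varphi_R(z')\le\kappa\,\E(X'-X)/R=z'-z$. The proof of Theorem~\ref{thm:main} now gives the first claim.

Let $\delta=\varphi_R(Z)-\varphi(Z)\ge0$. The variable $\kappa X/R$ has mean $Z$ and variance at most $\kappa^2/(4R)$, so
\[
\delta\le\E(Z-\kappa X/R)_+=\tfrac12\E|Z-\kappa X/R|\le\kappa/(4\sqrt R).
\]
The model $p_R$ is a mixture of $p$ and $q_0$, in which $q_0$ has weight
\[
\frac{\varphi_R(Z)^2-\varphi(Z)^2}{Z+\varphi_R(Z)^2}\le\frac43\bigl(2\varphi(Z)\delta+\delta^2\bigr)\le\kappa^2\Bigl(\frac\eps{\sqrt R}+\frac1R\Bigr).
\]
Here we used $\varphi(Z)\le\kappa\eps$. The second claim follows from Lemma~\ref{lem:degradation}.

Each round stops with probability at least $\frac3{4(\kappa+1)}$ and uses $\frac{\kappa+2R}{\kappa+1}$ trials in expectation. Wald's identity gives the third claim. \qed

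\subsection{Proof of Corollary~\ref{cor:many}}

Let $P$ and $Q$ be the laws of the whole interaction, including the user's coins, with $p$ and with $\safe_C$. Their likelihood ratio is $\Lambda=\prod_{t\le T}p(y_t|x_t)/\safe_C(y_t|x_t)$. Let $\alpha>1$. By Theorem~\ref{thm:main}, given the past, the $(\alpha-1)$-th power of each factor has $P$-expectation at most $2^{(\alpha-1)\alpha B/T}$. Hence $\E_Q\Lambda^\alpha=\E_P\Lambda^{\alpha-1}\le2^{(\alpha-1)\alpha B}$. By H\"older's inequality,
\[
P(\cE)=\E_Q[\Lambda\mathbf 1_\cE]\le(\E_Q\Lambda^\alpha)^{1/\alpha}Q(\cE)^{1-1/\alpha}\le2^{(1-1/\alpha)(\alpha B-s)} .
\]
Take $\alpha=\sqrt{s/B}$. The last claim is the case $B\le s/4$. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $o\in\cY$. For $y\ne o$, let $\rho_y=(1-\sigma)\delta_o+\sigma\delta_y$. For distinct $y,y'\ne o$,
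\[
\TV(\rho_y,\delta_o)=\TV(\rho_y,\rho_{y'})=\Hel^2(\rho_y,\rho_{y'})=\sigma .
\]
All tuples below consist of such distributions, so their pairwise distances are at most $\sigma$.

\paragraph{Part (i).}
Pass from $(\rho_y,\dots,\rho_y)$ to $(\rho_{y'},\dots,\rho_{y'})$ in $\ell=\lceil n/m\rceil\le2/\theta$ steps, changing at most $m$ entries at a time. The outputs of $F$ run from $\rho_y$ to $\rho_{y'}$. Two consecutive outputs $p,p'$ are compared with the same safe distribution $\nu$.

For $k=k_{\max}(\sigma)$ we get $1+\TV(p,p')=\sum\max\{p,p'\}\le2^k$. Thus $\sigma\le\ell(2^k-1)$, which is the first bound. For $k=k_{\mathrm{KL}}(\sigma)$, both $\Hel(p,\nu)$ and $\Hel(p',\nu)$ are at most $\sqrt{k/2}$. The triangle inequality for $\Hel$ gives $\sqrt\sigma\le\ell\sqrt{2k}$, which is the second.

\paragraph{Part (ii).}
Suppose $k=k_{\max}(\sigma)$ is finite. If a fraction $u$ of the entries of $\mathbf q$ equal $\rho_y$, then accuracy with $q^*=\rho_y$ gives
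\begin{equation}\label{eq:forced}
F(\mathbf q)(y)\ge\sigma-(1+\xi)\sigma(1-u)\ge\sigma(u-\xi).
\end{equation}
If $\theta>\xi$, place $\rho_y$ in the first $m$ positions and $\delta_o$ elsewhere. The safe distribution for $S=[m]$ does not depend on $y$, yet it must give mass at least $2^{-k}\sigma(\theta-\xi)$ to every $y\ne o$. This is impossible for infinite $\cY$.

Now let $\theta\le\xi$. If $\xi>1/3$, the claim follows from (i), so assume $\xi\le1/3$. Let $\bar F(\mathbf q)$ be the average of $F$ over all permutations of $\mathbf q$. It depends only on the multiset of entries, and it satisfies \eqref{eq:forced}. If several tuples agree outside one set of $m$ positions, then there is a single distribution $\nu$ with $\bar F\le2^k\nu$ on all of them. To see this, apply the same permutation to each tuple and average the resulting safe distributions.

Put $\ell=\lceil2\xi/\theta\rceil\le3\xi/\theta$, $u=\ell\theta\in[2\xi,1]$ and $r=\lfloor1/u\rfloor\ge1/(2u)$. Draw distinct labels $y_1,\dots,y_r$ uniformly from a $K$-element subset of $\cY\setminus\{o\}$. For $c\in\{0,\dots,\ell\}^r$, form the multiset with $mc_j$ copies of $\rho_{y_j}$ for each $j$, padded to size $n$ with copies of $\delta_o$. This is possible since $r\ell m\le n$. Let $p_c$ be its image under $\bar F$.

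If every $c_j<\ell$, the multiset contains at least $m$ copies of $\delta_o$. Replacing the same $m$ copies by $\rho_{y_j}$ gives the multiset for $c+e_j$, where $e_j$ is the $j$-th unit vector. So one distribution $\nu$ satisfies $p_c\le2^k\nu$ and $p_{c+e_j}\le2^k\nu$ for all $j$. Use $p_{c+e_j}$ at the point $y_j$ and $p_c$ at all other points, and sum:
\begin{equation}\label{eq:shtarkov}
2^k\ge1+\sum_{j=1}^r\bigl(p_{c+e_j}(y_j)-p_c(y_j)\bigr).
\end{equation}
Average \eqref{eq:shtarkov} over the labels and over uniform $c\in\{0,\dots,\ell-1\}^r$. The $j$-th term telescopes in $c_j$. At $c_j=\ell$, \eqref{eq:forced} gives $p_c(y_j)\ge\sigma u/2$. At $c_j=0$, the multiset does not depend on $y_j$, so $\E\,p_c(y_j)\le1/(K-r+1)$. Letting $K\to\infty$,
\[
2^k-1\ge\frac r\ell\cdot\frac{\sigma u}2\ge\frac\sigma{4\ell}\ge\frac{\sigma\theta}{12\xi}.
\]

\paragraph{Part (iii).}
The assumptions force $G(S,(q,\dots,q))=q$ for all $q$ and all $|S|\le m$. Split $[n]$ into two nonempty sets of size at most $m$. Place $\rho_y$ on one and $\rho_{y'}$ on the other, and remove each set in turn. For $k=k_{\max}(\sigma)$ finite, this gives $F(\mathbf q)\le2^k\min\{\rho_y,\rho_{y'}\}$. Summing over $\cY$ gives $1\le2^k(1-\sigma)$. \qed

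\subsection{Proof of Theorem~\ref{thm:data}}

Let $\delta=k$ for $\divmax$ and $\delta=\sqrt k$ for $\divkl$. Then $\Delta(p\|\nu)\le k$ implies $\TV(p,\nu)\le\delta$. In the first case this is because $\TV(p,\nu)\le1-2^{-k}\le k$. In the second it is because $\TV^2\le2\Hel^2\le\divkl$. In both cases $\divkl(p\|\nu)\le k$.

Choose $g$ uniformly at random. Condition on the learner's seed, the training prompts, the test prompt $x$, and the values of $g$ away from $x$. Let $c$ be the number of training points with prompt $x$. Let $p_y$ be the learned distribution on $x$ when $g(x)=y$. The conditional expected error is $1-A$, where $A=\frac1K\sum_yp_y(y)$.

Suppose $c\le m$. Removing these $c$ points gives one distribution $\nu$ with $\divkl(p_y\|\nu)\le k$ for all $y$. Data processing for the event $\{y\}$ gives $k\ge p_y(y)\log(1/\nu(y))-1$. So $p_y(y)\le1/8$ whenever $\nu(y)\le2^{-8(k+1)}$. At most $2^{8(k+1)}\le K/8$ labels fail this condition. Hence $A\le1/4$.

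Suppose $c>m$. We can change these $c$ labels from $y$ to $1$ in $\lceil c/m\rceil\le2c/m$ steps, each altering at most $m$ datapoints. Consecutive models share a safe model, so they are within $2\delta$ in total variation. Hence $p_y(y)\le p_1(y)+4\delta c/m$, and $A\le1/K+4\delta c/m$. Trivially, $A\le1\le c/m$ as well.

In both cases $A\le\frac14+\min\{1,4\delta\}\,c/m$. Since $\E c=N/d$ and $\E A\ge1/2$,
\[
N\ge\frac{dm}{4\min\{1,4\delta\}}\ge\frac{dm}{16}\max\{1,1/\delta\},
\]
as claimed. \qed

\end{document}
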